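# Profit and Two-Sided Group Fairness in Single-Probe I.I.D. Matching: The Best Sum of LP-Relative Ratios Is $1-\frac{9}{2\mathrm e^3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

An online matching platform has three objectives: the operator's profit and fairness to each side of the market. Existing algorithms choose one objective at random for each arrival, so their three guarantees add up to a single-objective guarantee. We show that the sum can be larger. We assume known i.i.d. arrivals over a long horizon, nonnegative edge utilities, one probe per arrival, and offline patience that is either one or unlimited. This includes the standard model in which every probe succeeds.

Relative to the standard LP benchmark, the best sum of the ratios for profit and the two Rawlsian group-fairness objectives is exactly $1-\frac{9}{2\mathrm e^3}\approx0.776$. A polynomial-time algorithm comes within any fixed $\varepsilon$ of it. The guarantee also holds against the offline optimum, where no algorithm reaches $0.702$ for a single objective with arbitrary arrival rates. In the same model and against the LP, we determine the whole trade-off curve for two objectives, and we show that the best sum for $k$ objectives is $1-(1+o(1))/\sqrt{2\pi k}$.

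## 1 Introduction

In ridesharing and crowdsourcing, one assignment has different values to the worker, the customer and the platform. Esmaeili et al. (2023) model this by placing three utilities on every edge. They seek simultaneous guarantees for profit and for max-min fairness on both sides. Their algorithm solves one linear program per objective and follows a randomly chosen solution at each arrival. Under known i.i.d. arrivals, with general patience on both sides, its three ratios sum to $1/(2\mathrm e)$. They also show that the sum cannot exceed $1$, using a $3\times3$ instance whose utilities form a Latin square.

A better single-objective algorithm would improve the first number, but only so far. With arbitrary arrival rates, the optimal ratio for one edge-weighted objective is below $0.702$, even when every probe succeeds (Afshinmehr and Ashuri 2026; Feldman and Molina 2026). A random mixture pays this loss for being online and then divides the remainder among the parties. We ask whether both costs must be paid in full:

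> Can the guarantees of three conflicting parties add up to more than can be guaranteed to one party alone? If so, by how much?

There is a reason to expect a gain. When the parties want the same worker for a job, one match pays all of them. When they want different workers, the job has several useful options and is less likely to be wasted. The obstacle is that these options may run out together. Falling back on a second option creates exactly this kind of correlation.

We control the correlation using the Latin square. Our algorithm keeps every triple of workers, in every graph, no more positively dependent than the three workers of the Latin square with unit arrival rates. With one probe per arrival and offline patience one or unlimited, this gives ratios summing to $1-\frac9{2\mathrm e^3}$ as the horizon grows. The same instance shows that the sum is optimal against the LP. For one, two and three objectives, the optimal LP-relative sums are about $0.632$, $0.729$ and $0.776$. They tend to $1$ as the number of objectives grows, and we find the leading term of the loss.

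## 2 Related Work

Nanda et al. (2020) and Xu and Xu (2020) trade profit against fairness for one side, and Esmaeili et al. (2023) treat both sides. All three mix LP solutions at random. Nanda et al. also prove that, for two objectives, no *non-adaptive* algorithm has LP-relative ratios summing to more than $1-1/\mathrm e$. Our two-objective theorem gives the exact answer for adaptive algorithms under our patience assumptions. Two-objective matching without stochastic arrivals was studied by Aggarwal et al. (2014) and by Esfandiari, Korula, and Mirrokni (2016).

For one edge-weighted objective with sure probes, the optimal ratio against the offline optimum lies between about $0.7004$ and $0.7014$ (Feldman and Molina 2026; see also Afshinmehr and Ashuri 2026). With integral arrival rates, the best known ratio is $0.705$ (Brubach et al. 2020).

The closest earlier result is due to Bahmani and Kapralov (2010). On unweighted $k$-regular graphs, choosing a random free neighbor has ratio $1-\mathrm e^{-k}k^k/k!$. This is the constant in our theorems. Their result concerns the size of the matching, which is an average over edges. Separate weighted and max-min objectives need a guarantee on every edge. The value $1-2/\mathrm e^2$ also appears in the analyses of Jaillet and Lu (2014) and Brubach et al. (2020).

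Several of our tools are borrowed. Giving each arrival a list of candidates goes back to Feldman et al. (2009) and Jaillet and Lu (2014). Simulation-based attenuation appears in Adamczyk, Grandoni, and Mukherjee (2015). Yan (2026) extends a policy for a small hard instance to all instances, and Feldman and Molina (2026) keep all vertices on a common availability curve. Lemma 5.2 is a feasibility argument in the style of Border (1991). Our contribution is the use of other objectives' proposals as fallback options, together with the invariants in Lemmas 5.3 and 5.6.

## 3 Online Model & Optimization Objectives

We use the **KIID** model. A bipartite graph $(U,V,E)$ has offline vertices $U$ and online types $V$. In each of $T$ rounds, a type is drawn independently from a known distribution. Type $v$ arrives $n_v$ times in expectation, and $n_v$ need not be an integer.

When $v$ arrives, the algorithm may probe one edge $e=(u,v)$ whose endpoint $u$ is still free. The probe succeeds independently with probability $p_e$, in which case $u$ is matched for good. Each $u$ has patience $\Delta_u\in\{1,\infty\}$: it either leaves after its first failed probe or stays until matched. A probe therefore removes $u$ with probability
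$$r_e=\begin{cases}1&\text{if }\Delta_u=1,\\ p_e&\text{if }\Delta_u=\infty.\end{cases}$$
If all $p_e=1$, patience plays no role and these assumptions are no restriction. All our results are for this model.

Each edge has nonnegative utilities $w^O_e,w^U_e,w^V_e$. A group $g$ has members $U(g)$ and $V(g)$ on the two sides. Write $E_u$ and $E_v$ for the edges at $u$ and $v$, and $x_e$ for the expected number of probes of $e$. The objectives of Esmaeili et al. are:

- **Operator's profit:** $\sum_e w^O_ep_ex_e$.
- **Offline group fairness:** $\min_g\frac1{|U(g)|}\sum_{u\in U(g)}\sum_{e\in E_u}w^U_ep_ex_e$.
- **Online group fairness:** $\min_g\frac1{\sum_{v\in V(g)}n_v}\sum_{v\in V(g)}\sum_{e\in E_v}w^V_ep_ex_e$.

More generally, an *objective* is a minimum of finitely many linear functions of $x$ with nonnegative coefficients. This includes individual fairness for the offline side. It does not include their round-by-round individual fairness for the online side.

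## 4 Main Results

**Performance Criterion:** Let $\mathrm{LP}_i$ be the maximum of objective $i$ subject to
$$x\ge0,\qquad \sum_{e\in E_u}r_ex_e\le1\quad(u\in U),\qquad\sum_{e\in E_v}x_e\le n_v\quad(v\in V).\tag{1}$$
For unit rates, this is the benchmark of Esmaeili et al. with our patience values. The expected probes of an algorithm that knows all arrivals, but not the probe outcomes, satisfy (1). A guarantee against $\mathrm{LP}_i$ is therefore also a guarantee against the offline optimum.

Call $(\alpha_1,\dots,\alpha_k)\ge0$ *attainable* if, for every $\varepsilon>0$ and all large $T$, every $T$-round instance with $k$ objectives has an online algorithm whose value is at least $(\alpha_i-\varepsilon)\mathrm{LP}_i$ for every $i$. The attainable set is convex, symmetric and closed downward. Let $\Gamma_k$ be the supremum of $\sum_i\alpha_i$ over this set.

**Theorem 4.1.** *In the model of Section 3, $\Gamma_3=1-\frac9{2\mathrm e^3}=0.7759\ldots$ Every nonnegative triple satisfying*
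$$\alpha+\beta+\gamma\le1-\tfrac9{2\mathrm e^3},\qquad\max(\alpha,\beta,\gamma)\le\tfrac7{18}(1-4\mathrm e^{-3})=0.3114\ldots$$
*is attainable. An algorithm running in time polynomial in the input size, $T$ and $1/\varepsilon$ achieves each of these ratios up to an additive $\varepsilon+T^{-1/2}$.*

Almost the same sum is available when one party is strongly favored.

**Theorem 4.2.** *In the same model, $(0.558,\,0.1075,\,0.1075)$ is attainable. Hence so is every triple whose entries are at least $0.1075$ and whose sum is at most $0.773$.*

For two objectives we determine the whole region. For $\tau\in[0,1]$, put
$$s(\tau)=1-\mathrm e^{-2}(\mathrm e^\tau+1-\tau),\qquad d(\tau)=1-\mathrm e^{-\tau}+\tfrac12(\mathrm e^{-2\tau}-\mathrm e^{-2}).$$
The function $s$ decreases from $1-2/\mathrm e^2$ to $1-1/\mathrm e$.

**Theorem 4.3.** *In the same model, a nonnegative pair $(\alpha,\beta)$ is attainable if and only if either $\alpha+\beta\le1-1/\mathrm e$, or $\alpha+\beta=s(\tau)$ and $|\alpha-\beta|\le d(\tau)$ for some $\tau\in[0,1]$.*

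Expanding at $\tau=1$ shows that a little fairness costs very little profit. Lowering the profit ratio from $1-1/\mathrm e$ by a small $\varepsilon$ buys a fairness ratio of $(1+o(1))\sqrt{2(\mathrm e-1)\varepsilon}/\mathrm e$. Mixing the two endpoints of the curve buys only $\varepsilon$.

**Theorem 4.4.** *In the same model, $\Gamma_k=1-\frac{1+o(1)}{\sqrt{2\pi k}}$ as $k\to\infty$. A sum of this form is attainable with all $k$ ratios equal.*

We claim polynomial running time only in Theorem 4.1. The upper bounds on the sums come from the following hardness result.

**Theorem 4.5.** *For every $k$, $\Gamma_k\le1-\mathrm e^{-k}k^k/k!$. This bound and the necessity in Theorem 4.3 hold even with unit rates and all $p_e=1$. For $k\le3$, the objectives may be any $k$ of the three listed in Section 3.*

These upper bounds concern the LP benchmark. We do not determine the best sum against the offline optimum, or whether Theorem 4.5 is exact for $k\ge4$.

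## 5 Algorithms and Theoretical Guarantees

All our algorithms let every objective propose a neighbor, and then choose among the free proposals. We first give this common framework and then the rules for choosing. Proofs are in Appendix A.

### 5.1 From LP Solutions to Lists

A *list system* of length $k$ consists of a finite vertex set and finitely many lists. A list $\ell$ has a rate $\lambda_\ell$, distinct vertices $\ell(1),\dots,\ell(k)$, and removal probabilities $r_{\ell,1},\dots,r_{\ell,k}$. We require
$$\sum_{\ell:\,\ell(i)=u}\lambda_\ell r_{\ell,i}=1\quad\text{for every vertex }u\text{ and position }i.\tag{2}$$

The system runs for $M\ge\sum_\ell\lambda_\ell$ steps, numbered from $0$. We may take $M$ as large as we like, and we write $\delta=1/M$. All vertices start free. In each step at most one list appears, and it is $\ell$ with probability $\delta\lambda_\ell$. A policy may then pick one position $i$ whose vertex is free. That vertex is removed with probability $r_{\ell,i}$.

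Let $X_u^m$ indicate that $u$ is free at the start of step $m$. The *share* $q^m_{\ell,i}$ is the probability, given $X^m$, that position $i$ is picked if $\ell$ appears. A policy has *yield* $(a_1,\dots,a_k)$ if
$$\delta\sum_{m<M}\mathbb E\,q^m_{\ell,i}\ge a_i\quad\text{for all }\ell,i.$$
We omit $m$ when it is clear.

> **Algorithm 1.** The inputs are solutions $x^1,\dots,x^k$ of (1) and a list policy. Objectives are numbered so that $a_1\ge\dots\ge a_k$.
>
> 1. When $v$ arrives, each objective $i$ independently proposes $u$ with probability $x^i_{uv}/n_v$. It proposes nothing with the remaining probability.
> 2. Put proposal $i$ in position $i$. If it is empty or repeats an earlier proposal, put a dummy vertex $z_i$ there instead.
> 3. Give this list to the policy. Probe the vertex it picks, unless it picks a dummy or nothing.
> 4. Between arrivals, give the policy simulated lists at rates that make (2) hold.

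**Lemma 5.1.** *Suppose every list system of length $k$ has, for some $M$, a policy with yield $a$. Then Algorithm 1 can be implemented so that each edge $e$ is probed at least $\max_i(a_i-T^{-1/2})x^i_e$ times in expectation. In particular, $a$ is attainable, and so is any limit of such vectors.*

Define the removal rate of $u$ by
$$R_u=\sum_{i=1}^k\ \sum_{\ell:\,\ell(i)=u}\lambda_\ell r_{\ell,i}\,q_{\ell,i}.$$
By (2), each inner sum is a weighted average of shares. For a function $F$ of the state, let $D_uF$ be the decrease in $F$ when $X_u$ is set to $0$. At most one vertex is removed per step, so
$$\mathbb EF(X^{m+1})=\mathbb EF(X^m)-\delta\sum_u\mathbb E[R_u\,D_uF].\tag{3}$$

To use (3), we need shares that have a prescribed mean and are not too often small. The next lemma provides them.

**Lemma 5.2.** *Let $X\in\{0,1\}^k$ be random. For each $i$, let $\mu_i$ be a finitely supported measure on $[0,1]$ with total mass $\Pr[X_i=1]$, and put $\psi_i(c)=\int(c-q)^+\mu_i(dq)$. Suppose*
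$$\mathbb E\Big(\sum_ic_iX_i-1\Big)^+\le\sum_i\psi_i(c_i)\quad\text{for all }c\ge0.\tag{4}$$
*Then there are shares $0\le q_i(X)\le X_i$ with $\sum_iq_i\le1$ such that*
$$\mathbb Eq_i=\int q\,\mu_i(dq),\qquad\mathbb E[X_i(c-q_i)^+]\le\psi_i(c)\quad\text{for all }c\ge0.$$

### 5.2 The Optimal Sum for Three Objectives

The policy imitates a reference system with three vertices. At step $m$, the reference has $N_m=(3-\mathrm{Bin}(m,3\delta))^+$ free vertices, forming a uniformly random set of that size. Let $X^*$ be the indicator vector of this set, and put $P_j=\Pr[N_m=j]$.

Fix $\theta_1,\theta_2,\theta_3\in[0,\frac12]$ with sum $1$. When all three vertices are free, the reference gives position $i$ the share $\theta_i$. Otherwise it divides the arrival equally among the free positions. On the event $X_i^*=1$, the share of position $i$ therefore has the measure
$$\mu_i:\quad\text{mass }P_3\text{ at }\theta_i,\qquad\text{mass }\tfrac23P_2\text{ at }\tfrac12,\qquad\text{mass }\tfrac13P_1\text{ at }1.$$

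> **Algorithm 2.** At step $m$, for each list $\ell$:
>
> 1. Compute the law of $(X_{\ell(1)},X_{\ell(2)},X_{\ell(3)})$ under the rules fixed for earlier steps.
> 2. Apply Lemma 5.2 to this law and $\mu_1,\mu_2,\mu_3$.
> 3. Use the resulting shares if $\ell$ appears.

**Lemma 5.3.** *Algorithm 2 is well defined. At every step, any distinct vertices $u,u',u''$ satisfy*
$$\begin{aligned}\mathbb EX_u&=P_3+\tfrac23P_2+\tfrac13P_1,&\qquad\mathbb E[X_uX_{u'}]&\le P_3+\tfrac13P_2,\\ \mathbb E[X_uX_{u'}X_{u''}]&\le P_3,&\mathbb E(X_u+X_{u'}+X_{u''}-1)^+&\le2P_3+P_2.\end{aligned}\tag{5}$$

The reference satisfies all of (5) with equality. The exact laws in Algorithm 2 can be replaced by estimates.

**Lemma 5.4.** *A randomized version of Algorithm 2 runs in time polynomial in the size of the list system, $M$ and $1/\eta$. It loses $O(\eta)$ in each coordinate of the yield.*

### 5.3 Giving Priority to One Objective

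A *priority policy* always picks position $1$ when its vertex is free. The other positions are served only when it is not. Their shares are scaled down so that all vertices have a common probability $f_m$ of being free.

**Lemma 5.5.** *Let $\delta\le\frac16$. There are priority policies with $\mathbb EX_u^m=f_m$ for all $u$ and with the following mean shares on every list.*

*(a) For $k=2$ and any $\tau\in[0,1]$, the means are $(f_m,0)$ when $m\delta<\tau$, and $(f_m,\ f_m-(1-2\delta)^m)$ afterwards.*

*(b) For $k=3$, the means are $(f_m,\ f_m-h_m,\ f_m-h_m)$, where $h_0=1$ and*
$$h_{m+1}=\max\big\{(1-2\delta)^{m+1},\ (1-3\delta)h_m+\tfrac32\delta(1-3\delta)^m\big\}.$$

*In both cases $f_0=1$, and $f_m-f_{m+1}$ is $\delta$ times the sum of the means.*

### 5.4 Many Objectives

For large $k$ we use (4) itself as the invariant. The reference count is now a random walk with slightly enlarged jumps, confined to a moving window. Put $\omega=\sqrt k\log k$ and $\omega_0=\sqrt k/\log k$, and define
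$$\mathrm{hi}_m=k(1-m\delta)+\omega,\qquad\mathrm{lo}_m=\max\{k(1-m\delta)-\omega,\ \omega_0\},\qquad K_m=\frac{\mathrm{hi}_{m+1}}{\mathrm{lo}_{m+1}-1}.$$
Since $\mathrm{hi}_m\le\mathrm{lo}_m+2\omega$, we have $1\le K_m=O(\log^2k)$. Take $M\ge k^2$, and take $k$ large enough that every $K_m\le\omega_0$.

The walk starts at $J_0=k$. Let $A_m$ indicate that $J_{m'}\in[\mathrm{lo}_{m'},\mathrm{hi}_{m'}]$ for all $m'\le m$. If $A_m=1$, the walk drops by $K_m$ with probability $\delta k/K_m$ and otherwise stays put. If $A_m=0$, it stays put. In particular $J_m\ge0$.

Let $\mu^m$ put mass $\frac jk\Pr[J_m=j,A_m=1]$ at each share $1/j$, and mass $\frac1k\mathbb E[J_m(1-A_m)]$ at $0$. Its total mass is $\mathbb EJ_m/k$ and its first moment is $\mathbb EA_m/k$. Its function $\psi$ is
$$\psi^m(c)=\tfrac1k\,\mathbb E(cJ_m-A_m)^+.$$

**Lemma 5.6.** *The policy that applies Lemma 5.2 at step $m$ with every $\mu_i=\mu^m$ is well defined. It satisfies $\mathbb EX^m_u=\mathbb EJ_m/k$ for all $u$. For every set $S$ of at most $k$ vertices and all $c\ge0$,*
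$$H_m(c):=\mathbb E\Big(\sum_{u\in S}c_uX^m_u-1\Big)^+\le\sum_{u\in S}\psi^m(c_u).\tag{6}$$

## 6 Comparison of Guarantees

The table compares proved worst-case guarantees as $T\to\infty$ when all $p_e=1$. Entries are rounded down, and every row holds against the offline optimum. The first row also holds for general patience, which our results do not cover.

| Method | Profit | Offline fairness | Online fairness | Sum |
|---|---|---|---|---|
| Esmaeili et al., KIID algorithm | 0.061 | 0.061 | 0.061 | 0.183 |
| Esmaeili et al., algorithm for time-varying arrivals | 0.166 | 0.166 | 0.166 | 0.500 |
| Mixing the best known single-objective guarantee | 0.233 | 0.233 | 0.233 | 0.700 |
| The same, for integral rates only | 0.235 | 0.235 | 0.235 | 0.705 |
| Theorem 4.1 | 0.258 | 0.258 | 0.258 | 0.775 |
| Theorem 4.2 | 0.558 | 0.107 | 0.107 | 0.773 |
| Theorem 4.3 with $\tau=0$ | 0.580 | 0.148 | 0 | 0.729 |

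## References

- Adamczyk, M.; Grandoni, F.; and Mukherjee, J. 2015. Improved approximation algorithms for stochastic matching. *ESA*.
- Afshinmehr, M.; and Ashuri, A. 2026. (Almost) tight bounds for weighted online stochastic matching. arXiv:2612.35387.
- Aggarwal, G.; Cai, Y.; Mehta, A.; and Pierrakos, G. 2014. Biobjective online bipartite matching. *WINE*.
- Bahmani, B.; and Kapralov, M. 2010. Improved bounds for online stochastic matching. *ESA*.
- Border, K. C. 1991. Implementation of reduced form auctions: A geometric approach. *Econometrica*.
- Brubach, B.; Sankararaman, K. A.; Srinivasan, A.; and Xu, P. 2020. Online stochastic matching: New algorithms and bounds. *Algorithmica*.
- Esfandiari, H.; Korula, N.; and Mirrokni, V. 2016. Bi-objective online matching and submodular allocations. *NeurIPS*.
- Esmaeili, S.; Duppala, S.; Cheng, D.; Nanda, V.; Srinivasan, A.; and Dickerson, J. P. 2023. Rawlsian fairness in online bipartite matching: Two-sided, group, and individual. *AAAI*. arXiv:2201.06021.
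- Feldman, J.; Mehta, A.; Mirrokni, V.; and Muthukrishnan, S. 2009. Online stochastic matching: Beating $1-1/e$. *FOCS*.
- Feldman, M.; and Molina, M. 2026. Online weighted stochastic matching: Nearly tight bounds and separations. arXiv:2612.37654.
- Freedman, D. A. 1975. On tail probabilities for martingales. *Annals of Probability*.
- Hoffman, A. J. 1952. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*.
- Jaillet, P.; and Lu, X. 2014. Online stochastic matching: New algorithms with better bounds. *Mathematics of Operations Research*.
- Nanda, V.; Xu, P.; Sankararaman, K. A.; Dickerson, J. P.; and Srinivasan, A. 2020. Balancing the tradeoff between profit and fairness in rideshare platforms during high-demand hours. *AAAI*.
- Xu, Y.; and Xu, P. 2020. Trade the system efficiency for the income equality of drivers in rideshare. *IJCAI*.
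- Yan, S. 2026. Edge-weighted online stochastic matching under Jaillet–Lu LP.

## A Proofs

### A.1 Proofs for Section 5.1

**Proof of Lemma 5.1.** Create one *real* list for each type $v$ and each outcome of its proposals. Its rate is $n_v$ times the probability of that outcome. A position holding $u\in U$ has removal probability $r_{uv}$, and a position holding a dummy has removal probability $0$. The real lists have total rate $T$.

For $u\in U$ and position $i$, the real lists contribute at most $\sum_vr_{uv}x^i_{uv}\le1$ to (2). Add a *virtual* list whose rate is the deficit. It holds $u$ in position $i$ with removal probability $1$, and $z_j$ in every other position $j$ with removal probability $0$. Also add the $k$ cyclic shifts of $(z_1,\dots,z_k)$, with all rates and removal probabilities equal to $1$. Now (2) holds for every vertex.

Simulate the $M$ steps, deciding independently in each step whether a real list, a virtual list or no list appears. When a real list is due, generate it from the next true arrival, and use the true probe outcome. Virtual lists remove vertices only in the simulation. If the $T$ true arrivals run out, continue with fictitious ones. If some are left at the end, reject them. The simulation has exactly the law of the list system, and a vertex that is free in it is truly free.

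Fix $e=(u,v)$ and $i$. The lists of type $v$ in which objective $i$ proposed $u$ have total rate $x^i_e$. Each holds $u$ in some position $j\le i$, and $a_j\ge a_i$. So $u$ is picked from these lists at least $a_ix^i_e$ times in expectation.

The expected number of fictitious arrivals is $\mathbb E(\mathrm{Bin}(M,\delta T)-T)^+\le\sqrt T$. Independently of their number, each produces one of these lists with probability $x^i_e/T$. Subtracting them gives the bound on probes.

Finally, let $x^i$ be optimal for $\mathrm{LP}_i$. Objectives are monotone and positively homogeneous, so objective $i$ has value at least $(a_i-T^{-1/2})\mathrm{LP}_i$. ∎

**Proof of Lemma 5.2.** For each $i$, couple $\mu_i$ with the law of $X$ restricted to $\{X_i=1\}$. Let $q_i(X)$ be the conditional mean of the coupled share. Set $q_i=0$ when $X_i=0$ and on states of probability zero. Every coupling gives the required mean, and Jensen's inequality gives the bound by $\psi_i$. It remains to choose the couplings so that $\sum_iq_i\le1$.

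This is a linear feasibility problem over a polytope. By separation, it suffices to find, for each function $y(X)\ge0$, couplings with $\mathbb E[y\sum_iq_i]\le\mathbb Ey$. Order the states by decreasing $y$, and let each coupling assign its smallest shares first. The function $y$ is a nonnegative combination of indicators of initial segments of this order. So it suffices to prove the inequality for one such indicator $\mathbf 1_B$.

Put $b_i=\Pr[B,\ X_i=1]$, and choose $c_i\ge0$ with $\mu_i([0,c_i))\le b_i\le\mu_i([0,c_i])$. The event $B$ receives the lowest mass $b_i$ of $\mu_i$, so $\mathbb E[\mathbf 1_Bq_i]=c_ib_i-\psi_i(c_i)$. Hence, by (4),
$$\mathbb E\Big[\mathbf 1_B\Big(\sum_iq_i-1\Big)\Big]=\mathbb E\Big[\mathbf 1_B\Big(\sum_ic_iX_i-1\Big)\Big]-\sum_i\psi_i(c_i)\le0.\qquad∎$$

### A.2 Proofs for Section 5.2

**Proof of Lemma 5.3.** At step $0$, (5) holds with equality. Assume it holds at step $m$.

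*The shares exist.* Let $X\in\{0,1\}^3$ be the state of a list, and put $F(X)=(\sum_ic_iX_i-1)^+$ with $c\ge0$. Write
$$F=\text{affine}+\sum_{i<j}b_{ij}X_iX_j+b\,X_1X_2X_3.$$
A convex function of a nonnegative linear form has nonnegative mixed second differences. Thus $b_{ij}\ge0$ and $b_{ij}+b\ge0$. If $b<0$, use the identity $(X_1+X_2+X_3-1)^+=\sum_{i<j}X_iX_j-X_1X_2X_3$ to write
$$F=\text{affine}+\sum_{i<j}(b_{ij}+b)X_iX_j+|b|\,(X_1+X_2+X_3-1)^+.$$
For either sign of $b$, $F$ is an affine function plus a nonnegative combination of the functions bounded in (5). Hence $\mathbb EF(X)\le\mathbb EF(X^*)$.

The reference shares $q_i^*$ sum to at most $1$, so $F(X^*)\le\sum_iX^*_i(c_i-q_i^*)^+$. Taking expectations gives (4), and Lemma 5.2 applies.

*The removal rates.* We have $\psi_i(\theta_i)=0$ and $\psi_i(\frac12)=(\frac12-\theta_i)P_3$. Average the conclusions of Lemma 5.2 with the weights in (2), and sum over the three positions. This gives
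$$\mathbb ER_u=P_1+P_2+P_3,\qquad\mathbb E[X_u(1-R_u)^+]=0,\qquad\mathbb E[X_u(\tfrac32-R_u)^+]\le\tfrac12P_3.\tag{7}$$
Consequently, every random variable $D$ with $0\le D\le X_u$ satisfies
$$\mathbb E[R_uD]\ge\mathbb ED\qquad\text{and}\qquad\mathbb E[R_uD]\ge\tfrac32\mathbb ED-\tfrac12P_3.\tag{8}$$

*The next step.* Primes denote values at step $m+1$. In the reference,
$$P_3'=(1-3\delta)P_3,\qquad P_2'=(1-3\delta)P_2+3\delta P_3,$$
and the marginal $\mathbb EN_m/3$ falls by $\delta(P_1+P_2+P_3)$. By (3) and (7), $\mathbb EX_u$ falls by the same amount. It remains to check the three inequalities.

For $F=X_uX_{u'}X_{u''}$, each of the three differences equals $F$. The first bound in (8) gives
$$\mathbb EF'\le(1-3\delta)\mathbb EF\le P_3'.$$

For $F=X_uX_{u'}$, both differences equal $F$. The second bound in (8) gives
$$\mathbb EF'\le(1-3\delta)\mathbb EF+\delta P_3\le P_3'+\tfrac13P_2'.$$

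Finally, let $Z=X_u+X_{u'}+X_{u''}$ and $F=(Z-1)^+$. Then $D_uF=X_u\mathbf 1\{Z\ge2\}$, and the three differences sum to $2F-\mathbf 1\{Z=3\}$. The second bound in (8) gives
$$\mathbb EF'\le\mathbb EF-\delta\big(3\,\mathbb EF-\tfrac32\Pr[Z=3]-\tfrac32P_3\big)\le(1-3\delta)\mathbb EF+3\delta P_3\le2P_3'+P_2'.\qquad∎$$

**Proof of Lemma 5.4.** Build the rules one step at a time. At step $m$, estimate each list's law by fresh simulations of the rules already built. Polynomially many simulations make all estimates, over all steps, accurate to within $\eta$ in $\ell_1$ with probability at least $1-\eta$. Fix a policy built from such estimates.

Let $\mathcal P_m$ be the polytope of laws on $\{0,1\}^3$ that satisfy (5). It contains the law of $X^*$. Project each estimate onto $\mathcal P_m$ in $\ell_1$, and apply Lemma 5.2 to the projection. The first part of the previous proof shows that the lemma applies. Both operations are linear programs of constant size.

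Let $\varepsilon_m$ be the largest violation of (5) by the true law at step $m$. Hoffman's bound (1952) says that the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation. The constant depends only on the constraint matrix, which here is fixed. Each projection is therefore within $O(\varepsilon_m+\eta)$ of the true law.

It follows that the mean shares, (7) and (8) all hold with additive error $O(\varepsilon_m+\eta)$. Repeating the last part of the previous proof gives
$$\varepsilon_{m+1}\le\varepsilon_m+O(\delta(\varepsilon_m+\eta)).$$
Since $\varepsilon_0=0$ and $M\delta=1$, we have $\varepsilon_m=O(\eta)$ throughout. The yield falls by $O(\eta)$, including the loss from inaccurate estimates. ∎

**Proof of Theorem 4.1.** Position $i$ has mean share $\theta_iP_3+\frac13(P_2+P_1)$. The reference leaves each count $j\ge1$ with probability $3\delta$ per step. So
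$$3\delta\sum_{m<M}\Pr[N_m=j]=\Pr[\mathrm{Bin}(M,3\delta)\ge4-j].$$
This binomial is within $O(\delta)$ of a Poisson variable of mean $3$ in total variation. Up to $O(\delta)$, the yield is therefore
$$a_i=\theta_i\,\frac{1-\mathrm e^{-3}}3+\frac{(1-4\mathrm e^{-3})+(1-\frac{17}2\mathrm e^{-3})}9.$$

These values sum to $1-\frac92\mathrm e^{-3}$, and $\theta_i=\frac12$ gives $a_i=\frac7{18}(1-4\mathrm e^{-3})$. The conditions $\sum_i\theta_i=1$ and $\theta_i\le\frac12$ already imply $\theta_i\ge0$. So every triple with this sum and this cap occurs, and every triple in the theorem is dominated by one of them.

Apply Lemmas 5.1 and 5.4. The list system has polynomial size and total rate at most $T+3|U|+3$, so $M$ can be polynomial. The upper bound on $\Gamma_3$ is Theorem 4.5. ∎

### A.3 Proofs for Section 5.3

**Proof of Lemma 5.5.** A priority policy has $X_u\le R_u\le kX_u$. By (3), any $j$ vertices are all free with probability at most $(1-j\delta)^m$. If all lists have the same mean shares, then (2) and (3) give all vertices the stated marginal. We show by induction that the stated means can be realized.

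(a) Since $R_u\le2X_u$, we have $f_m\ge(1-2\delta)^m$. Also,
$$\Pr[X_1=0,X_2=1]=f_m-\mathbb E[X_1X_2]\ge f_m-(1-2\delta)^m.$$
Pick position $2$ on the appropriate fraction of this event.

(b) Here $f_{m+1}=(1-3\delta)f_m+2\delta h_m$. If $f_m\ge h_m$, then $f_{m+1}\ge(1-\delta)h_m$. Since $h_m\ge(1-2\delta)^m$, this is at least both terms defining $h_{m+1}$. So $f_m\ge h_m$ for all $m$.

We also maintain $\mathbb E(Z-1)^+\le2h_m$, where $Z$ counts the free vertices of any triple. This holds at $m=0$. Given it, every list satisfies
$$\Pr[X_1=0,X_i=1]\ge f_m-h_m\qquad(i=2,3),$$
$$\Pr[X_1=0,\ X_2+X_3\ge1]=2f_m-\mathbb E(Z-1)^+\ge2(f_m-h_m).$$
These are Hall's conditions for giving each of positions $2$ and $3$ mass $f_m-h_m$ inside the event $X_1=0$. So the shares exist.

They give $\mathbb E[3X_u-R_u]=2h_m$. Since $3X_u-R_u\ge0$, we have $\mathbb E[R_uD]\ge3\,\mathbb ED-2h_m$ whenever $0\le D\le X_u$. For $F=(Z-1)^+$, equation (3) now gives
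$$\mathbb EF'\le(1-6\delta)\mathbb EF+3\delta\Pr[Z=3]+6\delta h_m\le2(1-3\delta)h_m+3\delta(1-3\delta)^m\le2h_{m+1}.\qquad∎$$

**Proof of Theorem 4.2.** Unrolling the recursion for $h_m$ gives
$$\frac{h_m}{(1-3\delta)^m}=\max_{0\le j\le m}\Big\{\Big(\frac{1-2\delta}{1-3\delta}\Big)^j+\frac{3\delta(m-j)}{2(1-3\delta)}\Big\}.$$
The expression is convex in $j$, so the maximum is at an endpoint. As $\delta\to0$ with $t=m\delta$, the sequences converge uniformly to
$$h(t)=\mathrm e^{-3t}\max\{1+\tfrac32t,\ \mathrm e^t\},\qquad f(t)=\mathrm e^{-3t}\Big(1+2\int_0^t\max\{1+\tfrac32y,\ \mathrm e^y\}\,dy\Big).$$
The limiting yield has $a_2=a_3$, total $1-f(1)$, and
$$a_1=\int_0^1f\ \ge\int_0^1\mathrm e^{-3t}(1+2t+\tfrac32t^2)\,dt=\tfrac23-\tfrac{13}6\mathrm e^{-3}>0.558.$$

The convex function $\mathrm e^y-1-\frac32y$ is nonpositive on $[0,\frac34]$. Its positive part therefore has integral at most $(\mathrm e-\frac52)/8$ over $[0,1]$. Hence
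$$1-f(1)\ge1-\mathrm e^{-3}\big(\tfrac92+\tfrac14(\mathrm e-\tfrac52)\big)>0.773.$$
Mix $a$ with the average of its permutations until the first coordinate is $0.558$. The other two are then at least $0.1075$. The second claim follows by symmetry, convexity and downward closure. ∎

**Proof of sufficiency in Theorem 4.3.** In Lemma 5.5(a), let $\delta\to0$. The limit satisfies $\dot f=-f$ before time $\tau$ and $\dot f=-2f+\mathrm e^{-2t}$ afterwards. Thus
$$f(t)=\mathrm e^{-t}\quad(t\le\tau),\qquad f(t)=\mathrm e^{-2t}(\mathrm e^\tau+t-\tau)\quad(t\ge\tau).\tag{9}$$
The limiting yield satisfies
$$a_1+a_2=1-f(1)=s(\tau),\qquad a_1-a_2=\int_0^\tau\mathrm e^{-t}dt+\int_\tau^1\mathrm e^{-2t}dt=d(\tau).$$
Mixing $(a_1,a_2)$ with $(a_2,a_1)$ gives every smaller difference. At $\tau=1$ the yield is $(1-1/\mathrm e,0)$, which gives all pairs with sum at most $1-1/\mathrm e$. ∎

### A.4 Proofs for Section 5.4

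**Proof of Lemma 5.6.** At $m=0$, (6) reads $(\sum_uc_u-1)^+\le\sum_u(c_u-1/k)^+$. This holds because $|S|\le k$.

Assume both claims hold at step $m$. Then Lemma 5.2 applies to every list. Averaging with (2) gives
$$\mathbb ER_u=\mathbb EA_m,\qquad\mathbb E[X_u(\sigma-R_u/k)^+]\le\psi^m(\sigma)\quad(\sigma\ge0).\tag{10}$$
Since $\mathbb EJ_{m+1}=\mathbb EJ_m-\delta k\,\mathbb EA_m$, the claim about marginals holds at step $m+1$. Write $\mathrm{lo}$ and $\mathrm{hi}$ for the window at step $m+1$, and write $K=K_m$.

*Restricting the coefficients.* The function $\psi^{m+1}$ is linear on $[0,1/\mathrm{hi}]$. On $[1/\mathrm{lo},\infty)$ it is affine with slope $\mathbb EJ_{m+1}/k$. The function $H_{m+1}$ is convex in each $c_u$, with slope at most $\mathbb EX_u^{m+1}=\mathbb EJ_{m+1}/k$.

So at step $m+1$, the left side of (6) minus the right side is convex in $c_u$ on the first interval and nonincreasing on the second. It therefore suffices to treat $c_u\in\{0\}\cup[1/\mathrm{hi},1/\mathrm{lo}]$. Delete from $S$ the vertices with $c_u=0$.

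*A pointwise inequality.* Put $\sigma_u=c_u/(1+Kc_u)$. By the choice of $K$,
$$c_u-\sigma_u=K\sigma_uc_u,\qquad K\sigma_u\ge\frac K{\mathrm{hi}+K}=\frac1{\mathrm{lo}}\ge c_{\max}.$$
Let $F=(\sum_uc_uX_u-1)^+$ and $\widehat F=(\sum_u\sigma_uX_u-1)^+$. Then $D_uF=X_u\min(c_u,F)$. We claim that
$$K\sum_u\sigma_uD_uF\ge F-\widehat F.\tag{11}$$

- If $F=0$, the claim is clear.
- If $F\ge c_{\max}$, the left side equals $\sum_u(c_u-\sigma_u)X_u$, which is at least $F-\widehat F$.
- If $0<F<c_{\max}$, then $D_uF\ge X_uc_uF/c_{\max}$. The left side is thus at least $F\sum_uc_uX_u\ge F$.

*The next step.* Since $0\le D_uF\le c_uX_u$, (10) gives
$$\tfrac1k\mathbb E[R_uD_uF]\ge\sigma_u\,\mathbb E[D_uF]-c_u\psi^m(\sigma_u).$$
Put $\pi=\delta k/K\le1$. Using (3), (11) and then the induction hypothesis,
$$\begin{aligned}H_{m+1}(c)&\le(1-\pi)H_m(c)+\pi H_m(\sigma)+\pi K\sum_uc_u\psi^m(\sigma_u)\\&\le\sum_u\big[(1-\pi)\psi^m(c_u)+\pi(1+Kc_u)\psi^m(\sigma_u)\big].\end{aligned}$$
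By the definition of $\sigma_u$,
$$(1+Kc_u)\psi^m(\sigma_u)=\tfrac1k\mathbb E\big(c_u(J_m-KA_m)-A_m\big)^+.$$
So the bracket equals $\frac1k\mathbb E(c_uJ_{m+1}-A_m)^+$. This is at most $\psi^{m+1}(c_u)$, because $A_{m+1}\le A_m$. ∎

**Proof of Theorem 4.4.** Under the policy of Lemma 5.6, every position has mean share $\mathbb EA_m/k$. The yields are therefore equal, and their sum is $\delta\sum_{m<M}\mathbb EA_m$.

Let $\widetilde J$ be the same walk without stopping, and put $Y_m=\widetilde J_m-k(1-m\delta)$. The increments of $Y$ are independent, have mean zero, and are bounded by $O(\log^2k)$. Increment $m$ has variance $\delta kK_m(1-\delta k/K_m)$.

We have $K_m=1+o(1)$ uniformly while $k(1-m\delta)\ge k^{2/3}$. The remaining steps form an $O(k^{-1/3})$ fraction of all steps. Hence $\operatorname{Var}Y_M=(1+o(1))k$. By Lindeberg's theorem, $Y_M/\sqrt k$ converges in law to a standard normal variable. Its second moments are bounded, so its negative part satisfies
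$$\mathbb EY_M^-=(1+o(1))\sqrt{k/(2\pi)}.$$

For independent centered increments bounded by $b$ with total variance $v$, Freedman's inequality (1975) gives
$$\Pr\big[\max_m|Y_m|>\omega\big]\le2\exp\Big(-\frac{\omega^2}{2v+2b\omega/3}\Big).$$
Here the right side is $\exp(-\Omega(\log^2k))=o(1/k)$.

Let $\nu$ be the first step with $\widetilde J_\nu<\omega_0$, or $M$ if there is none. Outside the event just bounded, $A_m=1$ for all $m<\nu$. Also $k(1-\nu\delta)\le\omega_0+Y_\nu^-$. Since $Y^-$ is a submartingale, $\mathbb EY_\nu^-\le\mathbb EY_M^-$. The sum of the yields is thus at least
$$1-\frac{\omega_0+\mathbb EY_M^-}k-o(1/k)=1-\frac{1+o(1)}{\sqrt{2\pi k}}.$$
Lemma 5.1 makes this attainable. Theorem 4.5 and Stirling's formula give the matching upper bound. ∎

### A.5 Proofs for Theorem 4.5 and the Necessity in Theorem 4.3

We use the Latin-square utilities of Esmaeili et al., with arrival rates lowered to one. There are offline vertices $u_j$ and types $v_j$ for $j\in\mathbb Z_k$, joined by a complete bipartite graph with all $p_e=1$. There are also $T-k$ isolated types, and every type has rate $1$.

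Objective $i$ gives utility $1$ to the edges $(u_{j+i},v_j)$ and $0$ to all others. With a single group, each fairness objective is a positive multiple of its total utility, so we may drop its normalization. Then $\mathrm{LP}_i=k$ for every $i$.

**The bound on $\Gamma_k$.** Each match pays exactly one objective. The sum of the ratios is therefore the expected size of the matching divided by $k$. This is at most
$$\tfrac1k\,\mathbb E\min\{\mathrm{Bin}(T,k/T),\,k\},$$
which tends to $\frac1k\mathbb E\min\{\mathrm{Poisson}(k),k\}=1-\mathrm e^{-k}k^k/k!$ as $T\to\infty$.

**The two-objective curve.** Let $(\alpha,\beta)$ be attainable with $\alpha+\beta>1-1/\mathrm e$. By the bound just proved, $\alpha+\beta=s(\tau)$ for some $\tau\in[0,1]$. Take the instance above with $k=2$, and an algorithm whose ratios are within $\varepsilon$ of $(\alpha,\beta)$.

After $m$ rounds, let $\phi_m$ be half the expected number of free vertices, and let $\alpha_m$ be half the expected utility collected for objective $1$. Each free vertex has exactly one type that pays objective $1$, so
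$$\alpha_{m+1}-\alpha_m\le\phi_m/T\le(1-\alpha_m)/T.\tag{12}$$
In particular, $\alpha_m\le1-(1-1/T)^m$.

Both vertices are free with probability at least $(1-2/T)^m$. So at least one is free with probability at most $2\phi_m-(1-2/T)^m$. It follows that
$$\phi_{m+1}\ge(1-2/T)\phi_m+(1-2/T)^m/T.$$
Thus $\phi_m(1-2/T)^{-m}$ increases by at least $1/T$ in each round. At the end, $\phi_T\le1-s(\tau)+2\varepsilon$. Working backwards, with $t=m/T$,
$$\phi_m\le\mathrm e^{-2t}(\mathrm e^\tau+t-\tau)+O(\varepsilon+1/T).$$

Use the bound on $\alpha_m$ up to round $\lfloor\tau T\rfloor$, and the first inequality of (12) afterwards. Letting $T\to\infty$ and $\varepsilon\to0$ gives $\alpha\le\int_0^1f$, where $f$ is the function in (9). This integral equals $\frac12(s(\tau)+d(\tau))$. The same bound holds for $\beta$ by symmetry. Since $\alpha+\beta=s(\tau)$, we conclude that $|\alpha-\beta|\le d(\tau)$. ∎
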